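# Generic shallow quantum circuits are learnable from their output distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum circuit Born machine is trained on bit strings measured in one fixed basis. It is natural to ask whether such a model can at least learn the distributions that it produces itself. We show that for shallow circuits it almost always can. Consider a brickwork circuit of depth $d$ on a torus of any fixed dimension, with Haar-random gates or with arbitrary gates subject to a small random perturbation. We give a classical algorithm that queries only local marginals of the output distribution and returns a circuit of the same architecture whose distribution is $\epsilon$-close in total variation. It runs in time $(n/\epsilon)^{\mathrm{poly}(d)}$, which is polynomial at every constant depth and quasi-polynomial at polylogarithmic depth. It also recovers the quantum state, up to the obvious symmetries of the measurement. Consequently, if some constant-depth circuits are hard to sample classically, then Born machines have a learning advantage on a class that contains almost all circuits of that depth. Genericity is necessary: in the worst case, depth two already requires exponentially many statistical queries.

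## I. Introduction

A quantum circuit Born machine (QCBM) models data by the distribution $P_U(x)=|\langle x|U|0^n\rangle|^2$ of a local circuit $U$. Hinsche et al. [1] argued that the natural place to seek an advantage for QCBMs is the class of these distributions. Such an advantage needs both a classical hardness statement and an efficient algorithm for fitting a QCBM. Their main theorem obstructs the second: beyond logarithmic depth, no statistical query (SQ) learner is efficient. Their positive result is confined to Clifford circuits, which are classically simulable.

This leaves shallow circuits with general gates, which are believed to be hard to sample in two dimensions [13, 14]. Their *states* can be learned from local tomography [5–9], because a shallow state is determined by its local density matrices. A Born machine, however, sees only the diagonals of these matrices. These contain no explicit phase information and in general do not determine the global distribution.

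### A. Overview of this work

We study the following task.

**Problem (informal).** Given samples from $P_U$, or SQ access to it, for an unknown shallow brickwork circuit $U$, output a circuit $V$ of the same architecture such that $P_V$ is close to $P_U$ in total variation.

We allow the learner to fail on a small set of circuits. This set must be small under the Haar measure, and also under small random perturbations of any fixed circuit.

### B. Main results

**Result 1** (Informal version of Theorem 1). *In every lattice dimension, the output distributions of Haar-random and of randomly perturbed depth-$d$ brickwork circuits are properly learnable from local statistical queries in time $(n/\epsilon)^{\mathrm{poly}(d)}$.*

Result 1 rests on a rigidity property. For a generic shallow circuit, the local statistics in one basis determine the local statistics in all bases, up to the symmetries of the measurement. No Markov property of the distribution is assumed.

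**Result 2** (Informal version of Corollary 1). *If some constant-depth circuits admit no polynomial-size classical approximate sampler, then a class containing almost all circuits of that depth is efficiently SQ-learnable with QCBM generators, but not with classical generators.*

This is a separation of the kind sought in Ref. [1], for its concept class and in its oracle model. The learner works by local moment matching and uses no special gate set.

**Result 3** (Informal version of Theorem 2). *In the worst case, one-dimensional Clifford circuits of depth two require exponentially many statistical queries.*

This short complement shows that the exceptional set cannot be removed. It also disproves Conjecture 1 of Ref. [1].

### C. Proof techniques

Fix a window of the lattice. As the gates vary, the distribution on the window traces out a variety. Rotating two measurement outcomes into each other moves the distribution along a two-dimensional surface in this variety, and the motion becomes invisible if those two outcomes are merged.

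We first find a window in which these rotations are the *only* motions that the merge hides. An exactly solvable circuit controls the gates in the interior of the window, and a pigeonhole argument comparing volume with boundary deals with the remaining gates. Changes of measurement basis can thus be recognized from the variety alone.

Next we show that if a circuit $V$ imitates a typical $U$, then circuits near $V$ imitate slightly rotated versions of $U$. By the first step, these circuits can be taken to be rotated versions of $V$. Hence $U$ and $V$ agree in a tomographically complete set of bases, although only one basis was measured. Finally we join the windows and remove the gates layer by layer.

### D. Structure of this work

Section II discusses earlier work and Section III fixes notation. Section IV states the learning theorem, which is proved in Section V. Section VI gives the lower bound and Section VII lists open questions. Three technical proofs are in the appendices.

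## II. Relation to existing work

**Learning Born distributions.** Following Ref. [1], it was shown that one $T$ gate makes density modelling hard under a standard assumption [2]. Random one-dimensional circuits of super-logarithmic depth are SQ-hard on average [3], and free-fermion distributions are hard as well [4]. We know of no earlier efficient learner for the output distributions of generic constant-depth circuits in two or more dimensions.

**Learning quantum states.** Shallow circuits can be learned from copies of the output state or from queries to the unitary [5–8]. Arunachalam, Huang and Sinha [9] learn random brickwork circuits from copies of the state in polynomial time up to logarithmic depth. These algorithms are faster than ours, but they use tomographically complete measurements. Our last step, the removal of layers, is a variant of the light-cone correlation test of Ref. [9], which builds on Ref. [8]. Our contribution is to obtain the required density matrices from a single fixed basis.

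**Generative quantum advantage.** Separations are known for cryptographic classes [10], for specially structured shallow models [11], and for classes designed so that the target is easy to identify [12]. The implication from non-uniform sampling hardness to learning hardness appears in Ref. [12]. What is new in Result 2 is the learnability of an unstructured class.

**Identifiability.** Tangent spaces are a standard route to generic uniqueness of tensor decompositions [15]. Lemma 7 is an infinitesimal form of the usual gauge argument for matrix product representations [16], applied to Wootters' phase-point operators [17]. Equation (3) is a Rényi version of an entanglement bootstrap axiom [18].

## III. Preliminaries

The lattice dimension $D$ is fixed. All constants, and all polynomials written $\mathrm{poly}(d)$, depend only on $D$. Lattice distances are $\ell_\infty$ distances. Vectors, matrices and lists of gates carry the Euclidean norm. We write $s_j(M)$ for the $j$-th largest singular value of $M$, and $\sigma_0=1,\sigma_1,\sigma_2,\sigma_3$ for the Pauli matrices.

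### A. Oracles

Given $\phi:\{0,1\}^n\to[-1,1]$, the oracle $\mathrm{SQ}_\tau(P)$ returns $P[\phi]=\mathbb E_{x\sim P}\,\phi(x)$ up to an adversarial error of at most $\tau$. Any $Q$ non-adaptive queries can be answered from $O(\tau^{-2}\log(Q/\delta))$ samples, with failure probability $\delta$.

### B. Brickwork circuits

Place $n=L^D$ qubits on $(\mathbb Z/L)^D$, with $L$ even. Layer $t=(a-1)D+k$, where $1\le k\le D$, has *direction* $k$ and *round* $a$. It applies a gate from $\mathrm U(4)$ to every edge $\{v,v+e_k\}$ with $v_k\equiv a-1\pmod 2$. We assume $d\ge 2D$, so that every lattice edge carries a gate.

Let $C_t(v)$ be the set of inputs in the backward light cone of site $v$ after $t$ layers. It is a product of intervals. If the most recent layer of direction $k$ has round $a$ and couples the coordinates $\{y,y+1\}\ni v_k$, then the $k$-th interval is

$$[\,y-a+1,\;y+a\,].\tag{1}$$

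The edges of the last layer are called *blocks*. A block has outcomes $x\in\{0,1,2,3\}$, with projectors $E_x$. We write $\psi(U)$ for the output state and $\rho_A(U)$ for its reduced state on $A$.

Two states are *equivalent* if they differ by diagonal unitaries on the blocks and possibly by global complex conjugation. Both operations preserve the architecture and the distribution. On one block they generate the group $\mathcal O$ of maps $X\mapsto uXu^\dagger$ and $X\mapsto uX^{\mathsf T}u^\dagger$, with $u$ a diagonal unitary. We call maps of the second kind *transposing*.

**Definition 1** (Smooth ensembles). A random circuit is *$\lambda$-smooth* if its gates are independent and each has density at most $\lambda$ with respect to the Haar measure.

Haar-random circuits have $\lambda=1$. Drawing each gate uniformly from a ball of radius $\sigma$ around an arbitrary gate gives $\lambda=O(\sigma^{-16})$.

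### C. Generic properties

A property of $m$ gates is *generic* if it holds outside the zero set of a polynomial that does not vanish identically on $\mathrm U(4)^m$. A polynomial matrix attains its maximal rank generically. We use the following classical results.

* **Remez inequality** [19]. If $f$ has degree $e$, $K\subset\mathbb R^N$ is a convex body and $S\subset K$ is measurable, then $\sup_K|f|\le(4N\,\mathrm{vol}K/\mathrm{vol}S)^e\sup_S|f|$.
* **Milnor's bound** [20]. A subset of $\mathbb R^N$ defined by inequalities $f_i\ge0$ whose degrees sum to $e$ has at most $(e+2)^N$ connected components.
* **Łojasiewicz inequality** [21]. If $f\ge 0$ is continuous and semialgebraic on a compact semialgebraic set, with nonempty zero set $Z$, then $\mathrm{dist}(\cdot,Z)\le Cf^c$ for some $C,c>0$.
* **Wigner's theorem** [22]. A map on the rank-one projectors of $\mathbb C^4$ that preserves transition probabilities is induced by a unitary or an antiunitary.

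**Lemma 1** (Generic implies well conditioned). *Let $\Delta$ be an integer polynomial of degree $\mathrm{poly}(d)$ in the real and imaginary parts of the entries of $m\le\mathrm{poly}(d)$ gates, not identically zero on $\mathrm U(4)^m$. For $0<\gamma\le1/2$, we have $|\Delta|\ge\gamma^{\mathrm{poly}(d)}$ with Haar probability at least $1-\gamma$.*

*Proof.* See Appendix A. ∎

By a union bound, the same holds simultaneously for $2^{\mathrm{poly}(d)}$ polynomials. Applied to a minor, the lemma also gives $s_p(M)\ge\gamma^{\mathrm{poly}(d)}$ for a matrix $M$ of such polynomials, provided $M$ has norm at most $2^{\mathrm{poly}(d)}$ and generic rank at least $p$, with $p\le\mathrm{poly}(d)$.

## IV. Learnability of generic shallow circuits

**Theorem 1** (Proper learning from one basis). *There is a deterministic classical algorithm with the following property. Let $d\ge2D$, $\lambda\ge1$ and $\epsilon,\delta\in(0,1/2)$, and let $U$ be a $\lambda$-smooth circuit of depth $d$. With probability at least $1-\delta$ over $U$, and for all admissible oracle answers, the algorithm outputs a circuit $V$ of the same architecture with*

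$$\mathrm d_{\rm TV}(P_U,P_V)\le\epsilon .$$

*Its statistical queries are non-adaptive, and each depends on $\mathrm{poly}(d)$ neighbouring bits. Its running time and inverse tolerance are at most $(n\lambda/\epsilon\delta)^{\mathrm{poly}(d)}$. Moreover, if $L\ge L_0(d)$ for a certain polynomial $L_0$, then $\psi(V)$ is within trace distance $\epsilon$ of a state equivalent to $\psi(U)$.*

By Section III A, the same bound holds in the sample model.

**Corollary 1** (Separation). *Fix $D$ and $d\ge2D$. There are sets $\mathcal C_n$ of depth-$d$ circuits, of Haar measure at least $1-1/n$, whose distributions have the following properties.*

1. *They are PAC learnable with depth-$d$ QCBM generators, in time and inverse tolerance $\mathrm{poly}(n,1/\epsilon)$.*
2. *Suppose that, for some $\epsilon_0>0$, some sequence of depth-$d$ circuits cannot be sampled within distance $\epsilon_0$ by polynomial-size classical circuits. Then they are not efficiently learnable with classical generators, even from samples.*
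3. *Suppose instead that depth-$d$ circuits can be sampled classically from their descriptions, within distance $\epsilon$, in time $\mathrm{poly}(n,1/\epsilon)$. Then they are efficiently learnable with classical generators.*

*Proof.* Choose $\lambda=O(n^{32})$ so that uniform perturbations of radius $n^{-2}$ are $\lambda$-smooth. Let $\mathcal C_n$ consist of the circuits on which the algorithm succeeds with $(\epsilon,\delta)=(2^{-j},2^{-j}/n)$ for every $j\ge2$. This gives claim 1, and claim 3 follows by simulating the output circuit.

Every $\lambda$-smooth ensemble gives $\mathcal C_n$ probability at least $1-1/n$. In particular, *every* depth-$d$ distribution is within $O(d/n)$ of a distribution from $\mathcal C_n$. A successful run of a learner with classical generators, at accuracy $\epsilon_0/2$, would therefore yield polynomial-size samplers for the hard sequence. This proves claim 2. ∎

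For $D=2$, the hypothesis of claim 2 is a non-uniform version of the sampling hardness conjectured in Refs. [13, 14].

## V. Proof of Theorem 1

Work first on $\mathbb Z^D$. The *window* $W$ is the union of the blocks contained in a cube of side $\ell$. Its reduced state depends only on the $m$ gates in its backward light cone. Until Section V E, a circuit means a list of these gates, that is, a point of $\mathrm U(4)^m$.

### A. Variations that the measurement cannot see

A block is *inner* if its distance from the complement of $W$ exceeds $10d$. A gate is inner if it touches an inner block.

A *coarse-graining* $J$ selects some inner blocks and, at each of them, merges outcome $0$ with one other outcome. Let $|J|$ be the number of selected blocks, and let $\Phi_J(U)$ be the probability vector of the coarse-grained outcomes on $W$.

Let $\mathfrak h_J$ be the space of tuples $(H_b)$, indexed by the inner blocks, of traceless Hermitian matrices that commute with the coarse-grained projectors. Thus $H_b$ is diagonal, apart from one complex off-diagonal parameter when $b$ is merged.

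For an unmerged block $b$, define a linear map on Hermitian $4\times4$ matrices by

$$M_b(U)X=\big(\mathrm{tr}[\rho_W(U)\,(X\otimes F_y)]\big)_y ,$$

where $F_y$ runs over the coarse-grained projectors of $W\setminus b$.

**Lemma 2** (Interior rigidity). *Fix $J$. For generic $U$:*

(a) *If a variation of the inner gates leaves $\Phi_J$ unchanged to first order, then $\delta\psi=i(\theta+\sum_bH_b)\psi$ with $\theta\in\mathbb R$ and $(H_b)\in\mathfrak h_J$.*

(b) *If $b$ is inner and no block within distance $10d$ of it is merged, then $M_b(U)$ is injective.*

*Proof.* See Appendix B. ∎

### B. Choosing the window

Lemma 2 does not control the gates near the boundary, whose variations could cancel those of the inner gates. We handle them by counting. Let $\pi_{b,x}$ be the linear map on probability vectors that merges outcomes $0$ and $x$ at block $b$.

**Lemma 3** (A rigid window). *There are $\ell=O(d^{D+2})$, a coarse-graining $J$, and a region $R\subset W$ consisting of the blocks in a cube of side $30d$, none of them merged, with the following property. Put $\Phi=\Phi_J$ and let $p$ be the generic rank of $\mathrm d\Phi$. For all blocks $b\subset R$ and all $x\in\{1,2,3\}$, generically*

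$$\operatorname{rank}\mathrm d(\pi_{b,x}\Phi)\ge p-2\qquad\text{and}\qquad M_b\text{ is injective}.$$

*These data can be computed in time $2^{\mathrm{poly}(d)}$.*

*Proof.* Let $\mathrm{rk}(J)$ be the generic rank of $\mathrm d\Phi_J$. Let $B=O(d^2\ell^{D-1})$ be the number of real parameters of the gates that are not inner.

At a generic point, $\mathrm{rk}(\emptyset)-\mathrm{rk}(J)$ equals the dimension of $\mathrm d\Phi_\emptyset(\ker \mathrm d\Phi_J)$. Within this kernel, the variations of inner gates alone have codimension at most $B$. By Lemma 2(a), their image has dimension at most $2|J|$, because diagonal $H_b$ do not change $\Phi_\emptyset$. Hence

$$\mathrm{rk}(\emptyset)-\mathrm{rk}(J)\le B+2|J|.\tag{2}$$

The inner part of $W$ contains $\Omega((\ell/d)^D)$ cubes of side $30d$ at mutual distance greater than $10d$. For a suitable $\ell=O(d^{D+2})$, there are more than $B$ of them.

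Start with $J=\emptyset$ and visit these cubes in order. If some single merge in the current cube lowers $\mathrm{rk}(J)$ by at least three, add it to $J$ and move to the next cube. Otherwise stop, and let $R$ be the current cube. By (2) we always have $3|J|\le B+2|J|$, so the procedure stops before the cubes run out. Injectivity of $M_b$ follows from Lemma 2(b).

Each generic rank can be computed by evaluation on an integer grid of side $\mathrm{poly}(d)$ in the Cayley coordinates of Appendix A. ∎

Fix these data from now on, so that $m\le\mathrm{poly}(d)$. Call a circuit *$\kappa$-good*, where $0<\kappa\le1$, if

$$s_p(\mathrm d\Phi),\quad s_{p-2}(\mathrm d(\pi_{b,x}\Phi)),\quad s_{16}(M_b)$$

are all at least $\kappa$ there, for every $b\subset R$ and every $x$.

For $z\in\mathbb C$, define the *rotation*

$$g_{b,x}(z)=\exp\big(z|x\rangle\langle0|-\bar z|0\rangle\langle x|\big)$$

on block $b$. It acts on circuits by multiplying the last gate on $b$, and it leaves $\pi_{b,x}\Phi$ unchanged. The next lemma says that, near a good circuit, it accounts for everything that $\pi_{b,x}$ hides.

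**Lemma 4** (Hidden motions are rotations). *There is $r=\kappa^3/\mathrm{poly}(d)$ with the following property. Let $V',V''$ be within distance $r$ of a $\kappa$-good circuit, and put $\Delta=\Phi(V'')-\Phi(V')$. For every $b\subset R$ and every $x$, there is $z$ with*

$$|z|\le\frac4\kappa\|\Delta\|,\qquad \|\Phi(V'')-\Phi(g_{b,x}(z)V')\|\le\frac{\mathrm{poly}(d)}\kappa\,\|\pi_{b,x}\Delta\| .$$

*Moreover, $s_{16}(M_b(V'))\ge\kappa/2$.*

*Proof.* See Appendix C. ∎

### C. Typical targets

Fix $0<\gamma\le1/2$. Let $R^\circ$ consist of the blocks in the cube of side $20d$ concentric with $R$. We need two polynomials that detect transposition.

The first is $\beta(\rho)=\mathrm{Im}(\rho_{01}\rho_{12}\rho_{20})$, defined for a state $\rho$ of one block. Transposing elements of $\mathcal O$ reverse its sign, and the other elements preserve it.

The polynomial $\beta(\rho_b)|(\rho_b)_{03}|^2$ is not identically zero on circuits. Indeed, one Bell pair leaving $b$, followed by the last gate, makes $\rho_b$ proportional to any desired rank-two projector. The Gram matrix of four qubit states with tetrahedral Bloch vectors is proportional to such a projector. It has no zero entry and has $\beta\ne0$.

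For the second polynomial, let $b\subset R^\circ$ and let $C\subset R$ consist of the other blocks within distance $2d$ of $b$. The remaining system $E$ has a light cone disjoint from that of $b$, so $\rho_{bE}=\rho_b\otimes\rho_E$. Since the global state is pure, every circuit satisfies

$$I_b(\rho):=\mathrm{tr}\rho_C^3-\mathrm{tr}\rho_b^3\;\mathrm{tr}\rho_{bC}^3=0 .\tag{3}$$

The function $I_b$ is invariant under unitaries on individual blocks.

Let $S$ be a set of blocks that contains exactly one of $b$ and an adjacent block $b'$. After partial transposition on $S$, the polynomial $I_b(\rho^{\mathsf T_S})$ is not identically zero. To see this, take one Bell pair between $b$ and $b'$, and identity gates elsewhere. All three traces then equal $1/4$, so $I_b=3/16$.

By Lemma 1, we may choose $\kappa=\gamma^{\mathrm{poly}(d)}$ so that the following hold with Haar probability at least $1-\gamma$:

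* **(T1)** $U$ is $2\kappa$-good.
* **(T2)** $|\beta(\rho_b(U))|\ge\kappa$ and $|\rho_b(U)_{0x}|\ge\kappa$ for all $b\subset R$ and $x\ne0$.
* **(T3)** $|I_b(\rho(U)^{\mathsf T_S})|\ge\kappa$ for all $b$ and $S$ as above.

We next define test measurements. For a small $h>0$, let $\mathcal Z$ be the set of $\zeta\in\mathbb C^3$ whose six real coordinates lie in $\{0,h,\dots,4h\}$. Let $\Pi_\zeta$ be the projector onto $(1,\zeta)$. For every polynomial $f$ of degree at most two and every rank-one projector $\Pi$,

$$|f(\Pi)|\le O(h^{-4})\max_{\zeta\in\mathcal Z}|f(\Pi_\zeta)| .\tag{4}$$

Indeed, $(1+\|\zeta\|^2)^2f(\Pi_\zeta)$ is a polynomial of degree at most four in the coordinates of $\zeta$. Lagrange interpolation bounds its coefficients, and $(1+\|\zeta\|^2)^2$ dominates each of its monomials.

By eliminating the entries of $\zeta$ one at a time, we obtain a product $g_\zeta$ of three rotations, with parameters $O(h)$, such that $g_\zeta^\dagger E_0g_\zeta=\Pi_\zeta$. Order the blocks of $R$ as $b_1,\dots,b_q$. A tuple $(\zeta_1,\dots,\zeta_q)\in\mathcal Z^q$ then specifies a sequence of $3q$ rotations. A *test word* is an initial segment of such a sequence. There are $2^{\mathrm{poly}(d)}$ test words.

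**Lemma 5** (Imitation persists). *For a sufficiently small $h=\gamma^{\mathrm{poly}(d)}$ and any fixed $\eta>0$, the following holds with Haar probability at least $1-\gamma$:*

* **(T4)** *For every $V$ with $\|\Phi(V)-\Phi(U)\|\le\eta$ and every test word $w$, there is $V_w$ within distance $r$ of $V$ such that $\|\Phi(V_w)-\Phi(wU)\|\le\eta$.*

*Proof.* Cover $\mathrm U(4)^m$ by $(m/r)^{O(m)}$ closed balls of radius $r/2$. For one such ball $\mathcal B$, put

$$\mathcal E=\{U:\ \|\Phi(V)-\Phi(U)\|\le\eta\text{ for some }V\in\mathcal B\}.$$

Fix $U$ and a circle of rotations $g(t)=g_{b,x}(te^{i\varphi})$. Consider the triples $(\cos t,\sin t,V)$ with $V\in\mathcal B$ and $\|\Phi(V)-\Phi(g(t)U)\|^2\le\eta^2$. They form a set defined by inequalities of total degree $O(m)$ in $O(m)$ variables. By Milnor's bound, its projection $\{t:g(t)U\in\mathcal E\}$ is a union of at most $m^{O(m)}$ arcs.

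Averaging over the circle and using Haar invariance gives

$$\Pr[\,U\in\mathcal E,\ g(t)U\notin\mathcal E\,]\le|t|\,m^{O(m)} .$$

If $U\in\mathcal E$ but $wU\notin\mathcal E$, then one of the at most $3q$ rotations in $w$ causes an exit from $\mathcal E$. Each intermediate circuit is Haar distributed. A union bound over balls, words and rotations therefore bounds the probability of any exit by

$$h\,(m/r)^{O(m)}\,2^{\mathrm{poly}(d)},$$

which is at most $\gamma$ for a suitable $h$. If there is no exit, choose $V_w$ in a ball that contains $V$. ∎

We also require $h\le r\kappa/\mathrm{poly}(d)$, for a sufficiently large polynomial. None of $\kappa,r,h$ depends on $\eta$.

### D. One basis determines all bases

From now on, $X\approx Y$ means $\|X-Y\|\le\gamma^{-\mathrm{poly}(d)}\eta^c$, for an absolute constant $c>0$. The matrices involved have size $2^{\mathrm{poly}(d)}$, so the choice of norm is immaterial. We take $\eta\le\gamma^{\mathrm{poly}(d)}$ small enough that all such errors are much smaller than $h$.

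**Lemma 6** (Local identifiability). *Let $U$ satisfy (T1)–(T4). If $V$ is $\kappa$-good and $\|\Phi(V)-\Phi(U)\|\le\eta$, then*

$$\rho_R(V)\approx\Big(\bigotimes_{b\subset R}O_b\Big)\rho_R(U)\tag{5}$$

*for some $O_b\in\mathcal O$. On $R^\circ$, either every $O_b$ is transposing or none is.*

*Proof.* **Step 1: following the test words.** We construct, for each test word $w$, a word $w'$ of rotations on the same blocks such that $\Phi(w'V)\approx\Phi(wU)$.

Suppose that $w'$ has been constructed with error $e$, and that the next test rotation is $g=g_{b,x}(z)$. Apply Lemma 4 with $V'=w'V$ and $V''=V_{gw}$. Since $\pi_{b,x}\Phi(gwU)=\pi_{b,x}\Phi(wU)$, we have

$$\|\pi_{b,x}\Delta\|\le2(e+\eta),\qquad\|\Delta\|\le e+\eta+\mathrm{poly}(d)\,h .$$

Append the rotation given by the lemma to $w'$. The new error is at most $\mathrm{poly}(d)(e+\eta)/\kappa$.

After $3q$ steps the error is at most $(\mathrm{poly}(d)/\kappa)^{3q}\eta$. Each appended rotation has size at most $\mathrm{poly}(d)h/\kappa$. Hence $w'V$ stays within distance $r$ of $V$, as Lemma 4 requires. By construction, the rotations placed on $b_j$ depend only on $\zeta_1,\dots,\zeta_j$.

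**Step 2: one block.** Fix $b=b_j$ and a prefix $\zeta_1,\dots,\zeta_{j-1}$. Let $U'$ and $V'$ be the circuits reached after this prefix. For $\zeta_j=\zeta$, let $g'_\zeta$ be the unitary that Step 1 places on $b$, and put $\Pi'_\zeta=g_\zeta'^\dagger E_0g'_\zeta$. Step 1 gives

$$M_b(U')\Pi_\zeta\approx M_b(V')\Pi'_\zeta,\qquad M_b(U')E_x\approx M_b(V')E_x .$$

Define the linear map $O=M_b(V')^+M_b(U')$, where $+$ denotes the pseudoinverse. Since $s_{16}(M_b(V'))\ge\kappa/2$, we get $O\Pi_\zeta\approx\Pi_\zeta'$ and $OE_x\approx E_x$. By (4), every rank-one projector $\Pi$ satisfies

$$(O\Pi)^2\approx O\Pi,\qquad\mathrm{tr}\,O\Pi\approx1 .\tag{6}$$

In particular, $O$ lies in a fixed bounded set.

The exact solutions of (6) with $OE_x=E_x$ are precisely the elements of $\mathcal O$. Indeed, such a map is unital and sends rank-one projectors to rank-one projectors. It therefore sends orthonormal bases to orthonormal bases, so it preserves $\mathrm{tr}X^2$ and hence transition probabilities. Wigner's theorem applies, and the conditions $OE_x=E_x$ force the unitary to be diagonal.

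Apply the Łojasiewicz inequality to the largest defect in these equations. The dimension is fixed, so its constants are absolute. We may thus replace $O$ by an element of $\mathcal O$ while keeping $O\Pi_\zeta\approx\Pi'_\zeta$. This loss of accuracy occurs once and is not fed back into Step 1.

**Step 3: independence of the prefix.** Summing over the outcomes of the other blocks gives

$$\mathrm{tr}[\rho_b(U)\Pi_\zeta]\approx\mathrm{tr}[\rho_b(V)\,O\Pi_\zeta].$$

Since $O$ is an isometry, (4) yields $\rho_b(V)\approx O\rho_b(U)$.

Suppose that $O$ and $\tilde O$ arise from two prefixes. Then $\tilde O^{-1}O$ nearly fixes $\rho_b(U)$. By the first part of (T2) it is not transposing, and by the second part its phases are nearly trivial. Hence $O\approx\tilde O$, and a single $O_b\in\mathcal O$ serves for all prefixes.

The probability of outcome $0$ on all blocks of $R$ now gives

$$\mathrm{tr}\Big[\rho_R(U)\bigotimes_j\Pi_{\zeta_j}\Big]\approx\mathrm{tr}\Big[\rho_R(V)\bigotimes_jO_{b_j}\Pi_{\zeta_j}\Big]$$

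for every tuple in $\mathcal Z^q$. Applying (4) to each block in turn costs a factor $O(h^{-4})^q=\gamma^{-\mathrm{poly}(d)}$ and proves (5).

**Step 4: the transpositions agree.** Let $S$ be the set of blocks on which $O_b$ is transposing. Equations (3) and (5) give $I_b(\rho(U)^{\mathsf T_S})\approx0$ for every $b\subset R^\circ$. By (T3), $S$ separates no two adjacent blocks of $R^\circ$. Since $R^\circ$ is connected, the claim follows. ∎

### E. The algorithm

Put $L_0=\ell+4d$. If $L<L_0$, then $n\le\mathrm{poly}(d)$. In that case we query all $2^n$ probabilities and search a net of entire circuits.

Otherwise, the window and its light cone embed in the torus. Translations by even vectors preserve the architecture. Assume that (T1)–(T4) hold in every such translate of the window.

**Stage 1: fit each window.** Estimate $\Phi(U)$ to accuracy $\eta/4$ by querying indicator functions. Search a net of $\mathrm U(4)^m$, of mesh $\eta/\mathrm{poly}(d)$, for a $\kappa$-good circuit whose distribution is within $\eta/2$ of the estimate. By (T1), the net point nearest to $U$ qualifies. Lemma 6 applies to whichever circuit is found.

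**Stage 2: align the windows.** In each fitted state, conjugate every block of $R^\circ$ by the diagonal unitary that makes the first row of its density matrix nonnegative. Let $\tilde\psi$ be $\psi(U)$ normalized in the same way. By (T2) and Lemma 6, each fitted state on $R^\circ$ is now close either to the corresponding marginal of $\tilde\psi$ or to its complex conjugate.

For two neighbouring windows, the signs of $\beta$ on a shared block reveal whether they made the same choice. Align the choices along a spanning tree. We then know, up to $\approx$, the marginals on all translates of $R^\circ$ of one state equivalent to $\psi(U)$. This state is prepared by a depth-$d$ circuit $\tilde U$.

**Stage 3: remove the layers.** Let $t>D$ be a layer of direction $k$ and round $a\ge2$. Let $G$ be its gate on an edge $e=\{v,v+e_k\}$, and put $e^\pm=e\pm2(a-1)e_k$. In the state after layer $t$, define a linear map on Hermitian operators on $e$ by

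$$N_eX=\big(\langle Q^-XQ^+\rangle-\langle Q^-X\rangle\langle Q^+\rangle\big)_{Q^-,Q^+},$$

where $Q^\pm$ run over the Pauli operators on $e^\pm$.

By (1), the cone of $e^+$ is disjoint from both $C_{t-1}(v)$ and the cone of $e^-$. Therefore $N_e$ annihilates the four-dimensional space of operators $G(Y\otimes1)G^\dagger$.

The generic rank of $N_e$ is twelve. To see this, create Bell pairs in the first layer of direction $k$, use SWAP gates in the later layers of that direction before $t$, and use identities elsewhere. Then $v$ forms a Bell pair with a qubit of $e^-$, and $v+e_k$ forms one with a qubit of $e^+$. The twelve vectors $N_e(\sigma_i\otimes\sigma_j)$ with $j\ne0$ are independent. By Lemma 1 we may also assume:

* **(T5)** $s_{12}(N_e)\ge\gamma^{\mathrm{poly}(d)}$ for all these gates.

These singular values are unchanged by complex conjugation, and by unitaries acting separately on $e^-$, $e$ and $e^+$.

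Now proceed through $t=d,d-1,\dots,D+1$. Suppose that the later layers of $\tilde U$ are known approximately. The forward cone of $e^-\cup e\cup e^+$ fits inside a translate of $R^\circ$, so undoing these layers gives an estimate $\hat N_e$. Choose $\hat G$ from a net of mesh $\eta$ so as to minimize

$$\sum_{i=1}^3\big\|\hat N_e\big(\hat G(\sigma_i\otimes1)\hat G^\dagger\big)\big\| .$$

By (T5), the unitary $w=G^\dagger\hat G$ satisfies $w(\sigma_i\otimes1)w^\dagger\approx Y_i\otimes1$ for some Hermitian $Y_i$. The $Y_i$ approximately obey the Pauli relations, so $Y_i\approx u\sigma_iu^\dagger$ for a unitary $u$. Then $(u^\dagger\otimes1)w$ nearly commutes with every $\sigma_i\otimes1$. A Pauli twirl and a polar decomposition give $w\approx u\otimes u'$. Each of these steps is linear in the error.

In the analysis, replace $G$ by $G(u\otimes u')$ and absorb the inverse single-qubit unitaries into layer $t-1$. This changes neither the output of $\tilde U$ nor (T5), and now $\hat G\approx G$. Each layer multiplies the error by $\gamma^{-\mathrm{poly}(d)}$, so the relation $\approx$ survives all $d$ layers.

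The first $D$ layers act inside disjoint cubes of $2^D$ qubits. We know the state of each cube approximately, and we find gates that prepare it by another net search. Errors of gates and of cubes add. The resulting circuit $V$ therefore prepares a state within trace distance $n\gamma^{-\mathrm{poly}(d)}\eta^c$ of $\psi(\tilde U)$.

*Proof of Theorem 1.* In one window, (T1)–(T5) fail with Haar probability $O(\gamma)$, and they depend on only $m$ gates. Under a $\lambda$-smooth ensemble, they thus fail in some window with probability $O(n\lambda^m\gamma)$. Take $\gamma$ to be a small multiple of $\delta/(n\lambda^m)$, and then take $\eta=(\epsilon\gamma/n)^{\mathrm{poly}(d)}$. The final trace distance is at most $\epsilon$, and it bounds the total variation distance.

Tolerance $\eta2^{-\mathrm{poly}(d)}$ suffices for Stage 1, and each net has $\eta^{-\mathrm{poly}(d)}$ points. All other computations involve matrices of size $2^{\mathrm{poly}(d)}$, and every comparison has enough slack to be performed with finite precision. This gives the stated bounds. ∎

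## VI. Worst-case hardness at depth two

Ref. [1] conjectured that Clifford circuits of logarithmic depth are efficiently SQ-learnable. Depth-two circuits can produce a global parity constraint, as was observed for matchgates in Ref. [4]. With entanglement swapping they can produce exponentially many different ones, and the standard lower bound for parities [23] applies.

**Theorem 2.** *Learning the output distributions of one-dimensional depth-two Clifford circuits, to accuracy $\epsilon<1/4$ and with success probability $2/3$, requires at least $\tau^2(2^{n/2}/3-1)$ queries of tolerance $\tau$.*

*Proof.* Prepare Bell pairs on the edges $\{2j,2j+1\}$, and fix $s\in\{0,1\}^{n/2-1}$. On the edge $\{2j-1,2j\}$, let $x_j$ and $a_j$ be the bits that record the eigenvalues of $XX$ and $ZZ$. Apply the Clifford gate that writes $(x_j,\,a_j+s_jx_j)$ to the two outputs. Leave the two end qubits alone.

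The Bell outcomes are uniform, and they leave the end qubits in a Bell state of parity $\sum_ja_j$. The output $P_s$ is therefore uniform on the hyperplane

$$z_0+z_{n-1}+\sum_j(z_{2j}+s_jz_{2j-1})=0\pmod 2 .$$

Distinct $P_s$ are at distance $1/2$ from each other.

Let $\mathcal U$ be the uniform distribution, and let the oracle answer $\mathcal U[\phi]$ whenever this is admissible. The differences $P_s[\phi]-\mathcal U[\phi]$ are distinct Fourier coefficients of $\phi$. By Parseval's identity, at most $\tau^{-2}$ of them exceed $\tau$ in modulus. For each fixing of its randomness, a learner making $Q$ queries thus succeeds for at most $Q\tau^{-2}+1$ values of $s$. Averaging over $s$ proves the claim. ∎

## VII. Discussion and open questions

At every constant depth $d\ge 2D$, hard instances of Born distribution learning are rare and are destroyed by small random perturbations. Typical instances reveal their quantum state through local statistics in one basis. Several questions remain.

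**Logarithmic depth.** Our bound is quasi-polynomial at $d=O(\log n)$, and its exponent is large. In one dimension, the average-case lower bound of Ref. [3] excludes polynomial SQ learners only when $d=\omega(\log n)$.

**Conjecture 1.** *The output distributions of Haar-random brickwork circuits of depth $O(\log n)$ are properly SQ-learnable in polynomial time.*

**Practical training.** We fit each window by exhaustive search. The theorem makes no claim about gradient descent, and it is open whether a local optimizer can replace the search.

**Boundaries, noise and hidden qubits.** We have treated pure states on tori with all qubits measured. The proof uses purity both in Lemma 7 and in Eq. (3), so noisy circuits will need new arguments.

## Appendix A: Proof of Lemma 1

Write each gate in Cayley coordinates, $G=(1+iH)(1-iH)^{-1}$ with $H$ Hermitian. This gives $N=16m$ real variables. The Haar density of each $H$ is proportional to $\det(1+H^2)^{-4}$ and is therefore bounded. Also $\Pr[\|H\|>B]=O(1/B)$, since a randomly chosen eigenvalue of $G$ is uniform on the circle.

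The function $f=\Delta\prod_G\det(1+H_G^2)^{\deg\Delta}$ is a nonzero integer polynomial of degree $e\le\mathrm{poly}(d)$. For $B\ge e$, it is nonzero at some integer point of $K=[-B,B]^N$. Hence $\sup_K|f|\ge1$.

On $K$, the bound $|\Delta|\le t$ implies $|f|\le tB^{\mathrm{poly}(d)}$. The Remez inequality gives

$$\Pr[\,|\Delta|\le t\,]\le O(m/B)+O(B)^N\big(tB^{\mathrm{poly}(d)}\big)^{1/e}.$$

Take $B=\mathrm{poly}(d)/\gamma$, and then $t=\gamma^{\mathrm{poly}(d)}$. ∎

## Appendix B: Proof of Lemma 2

### 1. A solvable chain

Define

$$A_x=\tfrac14\,\sigma_x(1+\sigma_1+\sigma_2+\sigma_3)\sigma_x,\qquad x=0,1,2,3 .$$

These matrices are Hermitian and invertible, and $\mathrm{tr}A_xA_{x'}=\delta_{xx'}/2$. Their squares

$$A_x^2=\tfrac18\,\sigma_x(2+\sigma_1+\sigma_2+\sigma_3)\sigma_x$$

span the Hermitian $2\times2$ matrices, and no two of these squares commute. The formula $\langle x|G_*|ij\rangle=\sqrt2\,(A_x)_{ij}$ defines a unitary gate $G_*$.

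Arrange $l+1$ Bell pairs in a row and apply $G_*$ between consecutive pairs. The resulting state has $l$ blocks, and its amplitudes are $A_{x_1}\cdots A_{x_l}/\sqrt2$. The two matrix indices belong to the end qubits, which are not observed. At each block other than the first and last, we allow one pair of outcomes to be merged.

**Lemma 7.** *At each block $2\le s\le l-1$, perturb $A_x$ in an arbitrary complex direction $\dot A^s_x$. If the coarse-grained distribution is unchanged to first order, then $\delta\psi=i\sum_sH_s\psi$, where each $H_s$ is Hermitian and commutes with the coarse-grained projectors of block $s$.*

*Proof.* For a coarse outcome $y$, put $\mathbb A_y(X)=\sum_{x\in y}A_xXA_x^\dagger$. Cut the chain after block $s$, where $1\le s<l$. Each probability is the pairing of a left functional and a right matrix,

$$X\mapsto\tfrac12\,\mathrm{tr}\,\mathbb A_{y_1}\cdots\mathbb A_{y_s}(X)\qquad\text{and}\qquad\mathbb A_{y_{s+1}}\cdots\mathbb A_{y_l}(1).$$

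Both families are spanning. This holds because the $A_x^2$ span, and because every block has an unmerged outcome, for which $\mathbb A_x$ is invertible.

The pairings are stationary and the left functionals span. Hence every linear relation among the right matrices also holds among their variations. The variation of the right matrices is therefore given by a linear map $Y_s$. Since the end blocks are not perturbed, $Y_1=Y_{l-1}=0$. Comparing consecutive cuts gives

$$\delta\mathbb A^s_y=Y_{s-1}\mathbb A_y-\mathbb A_yY_s .\tag{7}$$

Suppose that $Y_s(X)=B_sX+XB_s^\dagger$. Applying (7) to an unmerged outcome $x$ shows that $Y_{s-1}$ has the same form, with $B_{s-1}=(\dot A^s_x+A_xB_s)A_x^{-1}$. By downward induction all the $Y_s$ have this form, and we may choose $B_1=B_{l-1}=0$.

Replace $\dot A_x^s$ by $\dot A^s_x+A_xB_s-B_{s-1}A_x$. The added terms telescope, so $\delta\psi$ is unchanged. By (7), we now have $\delta\mathbb A_y^s=0$ for all $y$.

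Expand $\dot A^s_x=\sum_{x'}K_{xx'}A_{x'}$. The sixteen maps $X\mapsto A_{x'}XA_x^\dagger$ are linearly independent. It follows that $K_{xx'}=0$ when $x$ and $x'$ belong to different coarse outcomes, and that $K_{xx'}=-\overline{K_{x'x}}$ otherwise. Thus $K=iH_s$, with $H_s$ as claimed. ∎

### 2. A circuit made of chains

Let the last layer have direction $k$ and round $a\ge2$. We define a circuit $U_*$.

Its first-layer gates are $|x\rangle\mapsto(\sigma_x\otimes1)(|00\rangle+|11\rangle)/\sqrt2$. On each line in direction 1, they create *pair $j$* at positions $2j$ and $2j+1$. The intermediate gates are identities, except for the following SWAP gates.

* **Case $k=1$.** Use SWAP in direction 1 in rounds $2,\dots,a-1$. Pair $j$ moves to positions $2j-a+2$ and $2j+a-1$, so the last layer joins it to pair $j+a-1$. A cone $C_{d-1}(v)$ contains only $a-1$ consecutive pairs of any line.

* **Case $k>1$.** Use SWAP in direction $k$ in rounds $1,\dots,a-1$. Each line then moves steadily up or steadily down. The last layer joins an ascending line to a descending line that started at distance $2a-1$ from it. By (1), no cone $C_{d-1}(v)$ meets both of these starting lines.

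  On ascending lines, use SWAP in direction 1 in rounds $2,\dots,a$. This carries pair $j$ to positions $2j-a+1$ and $2j+a$.

  On descending lines, do nothing in direction 1 if $a$ is even. If $a$ is odd, use SWAP in round 2 only, which carries pair $j$ to positions $2j-1$ and $2j+2$.

  Ascending pair $j$ is then linked, through one descending pair, to ascending pair $j+a$ if $a$ is even, and to ascending pair $j+a+1$ if $a$ is odd. A cone $C_{d-1}(v)$ contains only $a$ consecutive pairs of any line.

In both cases the last layer links the pairs into infinite chains. Put $G_*$ on every block, oriented along its chain. The construction has two properties.

* **(P1)** The blocks of a chain advance monotonically in direction 1, in steps of at most $2d$, with their other coordinates fixed.
* **(P2)** Every cone $C_{d-1}(v)$ is a union of pairs, with at most one pair from each chain.

By (P1), a chain meets $W$ in consecutive blocks. The state on $W$ is therefore a product of states of the kind considered in Lemma 7.

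For a block $b$ as in Lemma 2(b), condition on the outcomes $x,x'$ of its two neighbours in the chain. This prepares its input in a state proportional to $A_x^2\otimes A_{x'}^2$, up to transposition of the factors. These states span, so $M_b(U_*)$ is injective. Part (b) follows.

### 3. The kernel at the solvable circuit

Write $U=U_dU_{<d}$, where $U_d$ is the last layer. Let $|T\rangle$ denote the input basis state with ones exactly on $T$. Let $\mathcal V$ be the real vector space of pairs $(\xi,(h_b))$ of the following form.

* The vector $\xi$ is a complex combination of states $|T\rangle$, where $\emptyset\ne T\subset C_{d-1}(v)$ for some $v$ in an inner block.
* For each inner block $b$, the operator $h_b$ is a real combination of the nine operators $\sigma_i\otimes\sigma_j$ with $i,j\ne0$.

Such a pair represents the variation

$$\delta\psi=U\xi+iU_d\sum_bh_b\,U_{<d}|0\rangle .$$

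Every variation of the inner gates is represented in this way, up to an imaginary multiple of $\psi$. Indeed, generators of earlier gates, and one-qubit generators in the last layer, pull back to operators supported in a cone $C_{d-1}(v)$.

Let $\mathcal L_U$ send an element of $\mathcal V$ to the resulting first-order change of $\Phi_J$. Let $\iota_U:\mathfrak h_J\to\mathcal V$ represent $i\sum_bH_b\psi$, so that $h_b$ is the two-body part of $G_b^\dagger H_bG_b$. Both maps are polynomial in $U$, and $\mathcal L_U\iota_U=0$.

It suffices to prove that, at $U_*$, the map $\iota$ is injective and $\ker\mathcal L=\operatorname{im}\iota$. The generic ranks are at least those at $U_*$, so the same equality then holds generically. This is part (a).

*Injectivity.* Suppose that $G_*^\dagger H_bG_*=h\otimes1+1\otimes h'$. For each unmerged outcome $x$, the vector $|x\rangle$ is an eigenvector of $H_b$. Hence $h^{\mathsf T}A_x+A_xh'=\mu_xA_x$ for some real $\mu_x$.

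Multiplying on the right by $A_x$ shows that $h^{\mathsf T}A_x^2$ is Hermitian, so $h^{\mathsf T}$ commutes with $A_x^2$. At least two outcomes are unmerged. Thus $h$ is scalar, and then so is $h'$. We conclude that $H_b$ is scalar whenever the two-body part vanishes.

*Splitting the kernel.* Let $(\xi,h)\in\ker\mathcal L_{U_*}$. For each chain, define functionals on functions $f$ of its observed outcomes by

$$P(f)=\langle\psi|f|\psi\rangle,\qquad\alpha_{s,i}(f)=\langle\psi|f|\psi^{s,i}\rangle ,$$

where $\psi^{s,i}$ has $\sigma_i$, $i\ne0$, inserted on pair $s$. We have $P(1)=1$ and $\alpha_{s,i}(1)=0$.

The functionals on each chain split into multiples of $P$ and *centred* functionals, which vanish on constants. Accordingly, $\mathcal L(\xi,h)$ splits into components indexed by the set of chains on which it is centred. Each component must vanish.

The term $h_b$ contributes only to the component of its own chain. By (P2), the term $\xi_T|T\rangle$ contributes to the component of the chains that $T$ meets. Its contribution is $2\,\mathrm{Re}(\xi_T\bigotimes\alpha_{s,i})$, with one factor for each such chain.

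*Components on one chain.* The variation is supported away from the first and last observed blocks, by the definition of inner. Lemma 7 gives $\delta\psi=i\sum_sH_s\psi$.

Pull this equality back by $U_*^\dagger$. Distinct two-body Pauli terms give distinct basis states, each exciting two adjacent pairs of the chain. By (P2), none of these basis states occurs in $\xi$. Hence $h_s$ equals the two-body part of $G_*^\dagger H_sG_*$.

This part vanishes on blocks that are not inner, so $H_s$ is scalar there. Comparing the remaining coefficients shows that this component of $(\xi,h)$ lies in $\operatorname{im}\iota$.

*Components on several chains.* Apply the one-chain argument with $h=0$. It shows that $\mathrm{Re}\sum z_{s,i}\alpha_{s,i}=0$ forces all the complex coefficients $z_{s,i}$ to vanish. On each chain, the relevant functionals $\alpha_{s,i}$ and $\bar\alpha_{s,i}$ are therefore jointly linearly independent.

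The same then holds for the products $\bigotimes\alpha_{s,i}$ together with their conjugates. Thus $\xi_T=0$ whenever $T$ meets more than one chain. This proves $\ker\mathcal L_{U_*}=\operatorname{im}\iota_{U_*}$. ∎

## Appendix C: Proof of Lemma 4

Let $V$ be the good circuit, and use coordinates $\xi\mapsto e^{i\xi}V$ gate by gate. Let $\Lambda=\mathrm{poly}(d)$ bound the first two derivatives of $\Phi$, of $M_b$ and of $(z,V')\mapsto\Phi(g_{b,x}(z)V')$. For a small constant $c_0$, put

$$\vartheta=c_0(\kappa/\Lambda)^2,\qquad r=c_0\vartheta\kappa/\Lambda .$$

Then $s_{16}(M_b(V'))\ge\kappa/2$. Write $A=\mathrm d\Phi(V)$, let $\mathcal T$ be its image, and let $P$ be the orthogonal projector onto $\mathcal T$.

*Chords are nearly tangent.* At distance $O(\vartheta)$ from $V$, we have $s_p(P\,\mathrm d\Phi)\ge\kappa/2$. Since $\mathrm d\Phi$ has rank at most $p$ everywhere, it has the same kernel as $P\,\mathrm d\Phi$ there. Hence, for every tangent vector $u$,

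$$\|(1-P)\,\mathrm d\Phi\,u\|\le O(\Lambda\vartheta/\kappa)\,\|P\,\mathrm d\Phi\,u\| .\tag{8}$$

Define $\Psi(\xi)=(1-A^+A)\xi+A^+(\Phi(\xi)-\Phi(0))$. Its derivative is within $O(\Lambda\vartheta/\kappa)$ of the identity. So $\Psi$ is a diffeomorphism on a ball of radius $O(\vartheta)$, and its image contains the ball of half that radius. Moreover, $A\Psi=P(\Phi-\Phi(0))$.

Any two points at distance $O(\vartheta)$ from $V$ can thus be joined by the $\Psi$-preimage of a segment, and $P\Phi$ moves linearly along this path. Integrating (8), we see that the difference $c$ of their $\Phi$-values satisfies

$$\|(1-P)c\|\le O(\Lambda\vartheta/\kappa)\,\|c\| .\tag{9}$$

*Choice of the rotation.* Write $g=g_{b,x}$ and $\pi=\pi_{b,x}$. Choose $z$ with $|z|\le\vartheta$ to minimize the norm of

$$c=\Phi(V'')-\Phi(g(z)V').$$

Since $\|g(z)^\dagger E_0g(z)-E_0\|=\sqrt2\sin|z|\ge|z|$, we have

$$\tfrac\kappa2|z|\le\|\Phi(g(z)V')-\Phi(V')\|\le2\|\Delta\| .$$

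This is the first claimed bound. As $\|\Delta\|=O(\Lambda r)$, it also gives $|z|<\vartheta$. The minimum is therefore interior, and $c$ is orthogonal to the image of the derivative in $z$.

Let $\mathcal Q\subset\mathcal T$ be the image of the derivative of $z\mapsto\Phi(g(z)V)$ at zero. Both singular values of this derivative are at least $\kappa$. It differs from the derivative at $(z,V')$ by $O(\Lambda\vartheta)$. The component of $c$ in $\mathcal Q$ consequently has norm $O(\Lambda\vartheta/\kappa)\|c\|$.

Together with (9), this shows that $c$ is within $O(c_0\kappa/\Lambda)\|c\|$ of a vector $c'\in\mathcal T\cap\mathcal Q^\perp$.

Finally, $\pi$ annihilates the plane $\mathcal Q$, while goodness gives $s_{p-2}(\pi|_{\mathcal T})\ge\kappa/\Lambda$. Therefore $\|\pi c'\|\ge(\kappa/\Lambda)\|c'\|$. For small $c_0$ we obtain $\|\pi c\|\ge(\kappa/2\Lambda)\|c\|$. Since $\pi c=\pi\Delta$, this is the second claimed bound. ∎
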